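# The Minimal Penalty for Model-free Envelope Dimension Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full Grassmannian (FG) criterion of Zhang and Mai selects the dimension of an envelope by charging $C\log(n)/n$ for each direction. It is known to be consistent when the number of variables $p$ and the parameters are fixed. We determine how small the penalty can be when $p$ grows and the signal may vanish. For arbitrary initial estimators, we give a finite-sample condition that is necessary and sufficient for correct selection up to an explicit error, with no assumption on eigenvalue gaps. For response and predictor envelopes with $p\to\infty$ and $p/n\to0$, we deduce a sharp threshold under moment conditions. The threshold is computable from the eigenvalues of one sample covariance matrix, which gives a consistent selector with an asymptotically minimal penalty. For normal data, the original penalty is consistent for every bounded spectrum if $p\le(2C-\delta)\log n$, and the constant $2C$ cannot be increased.

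## 1 Introduction

An envelope is a subspace that contains a parameter of interest and separates it from variation that is irrelevant to its estimation. Cook et al. (2010) introduced envelopes in multivariate linear regression, and Cook and Zhang (2015) extended them to general estimation problems. Their use requires a value for the envelope dimension $u$. Too small a value causes bias, and too large a value wastes efficiency.

Likelihood-ratio tests for $u$ were studied by Schott (2013). The closest work to ours is Zhang and Mai (2018), who proposed the FG criterion with a penalty of $C\log(n)/n$ per direction. It contains the BIC as a special case. They proved its consistency for every $C>0$, assuming root-$n$ consistent initial estimators but no likelihood. Eck and Cook (2017) and Eck (2020) used such criteria to average over dimensions. All these results keep $p$ fixed. High-dimensional estimation theory, such as Su et al. (2016) and Zhang et al. (2023), takes $u$ as given. We know of no published result that identifies the penalty needed for consistent selection when $p$ grows.

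In this paper we identify that penalty, including its leading constant. Counting parameters does not give it. A spurious direction can be assembled from any group of eigenvectors with nearly equal eigenvalues, so the penalty must reflect how crowded the spectrum is.

There are three contributions. First, Theorem 1 decides whether the FG criterion selects $u$ by comparing one scalar with 1. The theorem is deterministic and allows any $p$ and any initial estimators. It contains the FG consistency theorem of Zhang and Mai and adds a converse. Secondly, Theorem 2 gives a statistic $\hat t$ such that penalties above $(1+\delta)\hat t/n$ select $u$ and penalties below $(1-\delta)\hat t/n$ overestimate it. This holds for $p=o(n)$, without normality or a linear model. The signal may be much smaller than the error of the initial estimator. Thirdly, Theorem 3 relates $\hat t$ to the population spectrum, and so locates the failure of the BIC. For $C=1$, failure begins at $p\sim2\log n$ for the least favorable spectrum and at $p=n^{1/2+o(1)}$ for the most favorable one.

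The notion of a minimal penalty is due to Birgé and Massart (2007). Random matrix theory has been used to analyze information criteria for the number of principal components (Nadler, 2010; Bai et al., 2018). There the criterion is an explicit function of eigenvalues and overfitting occurs at the edge of the spectrum. The FG criterion has no closed form, and it can overfit anywhere in the spectrum. Our proofs borrow the idea of smooth perturbations from Kato (1966), the Lindeberg method with a smoothed maximum from Chatterjee (2006) and Chernozhukov et al. (2013), and Gaussian resolvent calculus as in Pastur and Shcherbina (2011).

## 2 Review of envelopes and the FG criterion

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The projection onto a subspace $\mathcal S$ is $P_{\mathcal S}$, and $Q_{\mathcal S}=I-P_{\mathcal S}$. A scalar added to a matrix stands for a multiple of $I$, and $\log_+=\max(\log,0)$. Let $M>0$ be $p\times p$, let $\theta\in\mathbb R^{p\times q}$ with $q\ge1$, and put $U=\theta\theta^T$.

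**Definition 1** (Envelope). The envelope $\mathcal E=\mathcal E_M(U)$ is the smallest $M$-invariant subspace containing $\mathrm{span}(U)$. Its dimension is $u$.

Let $(\Gamma,\Gamma_0)$ be orthogonal with $\mathrm{span}(\Gamma)=\mathcal E$. Put $\Omega=\Gamma^TM\Gamma$, $\Omega_0=\Gamma_0^TM\Gamma_0$ and $\eta=\Gamma^T\theta$. We measure the signal by
$$\sigma=\min\Big\{1,\ \inf_{\mu\in\mathbb R,\,|\alpha|=1}\big(|(\Omega-\mu)\alpha|^2+|\eta^T\alpha|^2\big)^{1/2}\Big\},\tag{2.1}$$
with $\sigma=1$ if $u=0$. The infimum is the real form of the distance to uncontrollability of Eising (1984). It is positive, since otherwise an eigenvector of $M$ could be removed from $\mathcal E$.

Given estimators $\hat M>0$ and $\hat\theta$, let $\hat U=\hat\theta\hat\theta^T$ and $\hat T=\hat M+\hat U$. For a subspace $\mathcal S$ with orthonormal basis $G$, define
$$J_n(\mathcal S)=\log\det(G^T\hat MG)+\log\det(G^T\hat T^{-1}G),\qquad J_n(\{0\})=0.$$
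The FG selection with penalty $a>0$ is any
$$\hat u(a)\in\arg\min_{0\le k\le p}\Big\{\min_{\dim\mathcal S=k}J_n(\mathcal S)+ak\Big\}.\tag{2.2}$$

Zhang and Mai (2018) show that $\Pr\{\hat u(C\log(n)/n)=u\}\to1$ for fixed $(M,\theta)$ and root-$n$ consistent estimators. As in their proof, the rate must be imposed on $\hat\theta$ and not only on $\hat U$. For example, if $\hat M=M=I$, $U=0$ and $\hat U=n^{-1/2}I$, the criterion eventually selects $p$.

## 3 Envelope Dimension Selection

### 3.1 A one-direction argument for the FG criterion

We use only a local consequence of the minimization in (2.2). Working with one direction at a time is in the spirit of Cook and Zhang (2016), but we allow deletion as well as addition.

**Definition 2** (Stable subspace). A subspace $\mathcal S$ is $a$-stable if $J_n(\mathcal S)+a\dim\mathcal S$ cannot be lowered by adding one direction to $\mathcal S$ or deleting one from it.

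Every subspace attaining the minimum in (2.2) is $a$-stable. Let $G$ and $G_0$ be orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$. For $\mu>0$ and $v\in\mathbb R^p$, define
$$e_{\mathcal S}(v)=\begin{pmatrix}(G^T\hat MG)^{-1/2}G^T(\hat M-\mu)v\\ \hat\theta^Tv\end{pmatrix},\qquad f_{\mathcal S}(v)=(G_0^T\hat TG_0)^{-1/2}G_0^T(\hat T-\mu)v,$$
$$\mathcal Q_{\mathcal S}(v)=|e_{\mathcal S}(v)|^2-|f_{\mathcal S}(v)|^2-a\mu|v|^2 .$$
The dependence on $\mu$ is suppressed, and empty blocks are omitted.

**Lemma 1.** *If $\mathcal S$ is $a$-stable, then for every $\mu>0$ we have $\mathcal Q_{\mathcal S}\ge0$ on $\mathcal S$ and $\mathcal Q_{\mathcal S}\le0$ on $\mathcal S^\perp$.*

Lemma 1 turns dimension selection into a question about the signs of a quadratic form. We answer it by comparing $\mathcal Q_{\mathcal S}$ with $\mathcal Q_{\mathcal E}$.

### 3.2 Dimension selection with arbitrary initial estimators

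Put $A=\Gamma^T\hat M\Gamma$ and $\hat\eta=\Gamma^T\hat\theta$, and let $\hat\sigma$ be (2.1) evaluated at $(A,\hat\eta)$. Define
$$N=\Gamma_0^T\hat T\Gamma_0,\qquad R=\Gamma_0^T(\hat M\Gamma A^{-1/2},\ \hat\theta),\qquad L_\mu=\begin{pmatrix}A^{-1/2}(A-\mu)\\ \hat\eta^T\end{pmatrix}.$$
The matrix $R$ collects the blocks that vanish in the population. Let $\Pi_\mu$ be the projection onto $\mathrm{span}(L_\mu)^\perp\subseteq\mathbb R^{u+q}$. Fix $\kappa>1$, let $\mathcal K=[\kappa^{-1},\kappa]$, and set
$$B_a(\mu)=R^TN^{-1}\{(\log N-\log\mu)^2+a\}^{-1}R,$$
$$\Delta(a)=\sup_{\mu\in\mathcal K}\|B_a(\mu)\|,\qquad \Delta_\perp(a)=\sup_{\mu\in\mathcal K}\|\Pi_\mu B_a(\mu)\Pi_\mu\|.$$

**Theorem 1.** *There are constants $K,\epsilon_0>0$, depending only on $\kappa$, with the following property. Suppose that $\hat\sigma>0$ and that the eigenvalues of $\hat M$ and $\hat T$ lie in $\mathcal K$. Let $s\ge\sqrt a$ satisfy $\Delta(s^2)\le1$, and put*
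$$r=s\{1+\log_+(\|R\|/s)\},\qquad \epsilon=\{(u+1)r/\hat\sigma\}^{1/2}.$$
*If $\epsilon\le\epsilon_0$, then every $a$-stable subspace $\mathcal S$ satisfies:*

*(i) $\|Q_{\mathcal S}\Gamma\|\le K\epsilon$ and $\dim\mathcal S\ge u$;*

*(ii) $\dim\mathcal S=u$ if $\Delta_\perp(a)<1-K\epsilon s^2/a$;*

*(iii) $\dim\mathcal S>u$ if $\Delta_\perp(a)>1+K\epsilon s^2/a$.*

We make two remarks. First, the constants do not depend on $p$, $q$ or $u$, and eigenvalues may be repeated or shared between $\Omega$ and $\Omega_0$. Second, $\Delta(s^2)\le1$ restricts the noise only locally in the spectrum. It holds when $s^2\ge\kappa\|R\|^2$, but it can hold for much smaller $s$. The crude bound already extends the theorem of Zhang and Mai to any dimension and any rate.

**Corollary 1.** *Let all parameters depend on $n$. Suppose the eigenvalues of $\hat M$ and $\hat T$ lie in $\mathcal K$ with probability tending to one, and $\|(\hat M-M)\Gamma\|+\|\hat\theta-\theta\|=O_p(b_n)$. If $b_n^2/a_n\to0$ and $(u+1)^2a_n/\sigma^2\to0$, then $\Pr\{\hat u(a_n)=u\}\to1$.*

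Indeed, $\|R\|$ and $|\hat\sigma-\sigma|$ are $O_p(b_n)$, and $\Delta(a_n)\le\kappa\|R\|^2/a_n=o_p(1)$. So Theorem 1(ii) applies with $s=r=\sqrt{a_n}$.

### 3.3 The minimal penalty

Let $(Y_j,X_j)$, $j=1,\dots,n$, be independent copies of $(Y,X)\in\mathbb R^p\times\mathbb R^q$, whose law may depend on $n$. With sample covariance matrices of divisor $n$, take
$$\hat T=S_Y,\qquad\hat\theta=S_{YX}S_X^{-1/2},\qquad\hat M=S_Y-\hat\theta\hat\theta^T.$$
This gives the response envelope, and exchanging $X$ and $Y$ gives the predictor envelope. Without loss of generality, $EY=0$, $EX=0$ and $\mathrm{cov}(X)=I$. Then $\theta=E(YX^T)$ and $M=\mathrm{cov}(Y)-\theta\theta^T$. We assume the following.

**(C1)** The integers $u$ and $q$ are fixed, $p\to\infty$ and $p/n\to0$. The immaterial part $\Gamma_0^TY$ is independent of $(\Gamma^TY,X)$.

**(C2)** The moments $E|X|^4$, $E|\Gamma^TY|^4$ and $\sup_{|c|=1}E|c^T\Gamma_0^TY|^d$ are bounded, for some fixed $d>6$. The eigenvalues of $M$ and $M+U$ lie in a fixed compact subset of $(0,\infty)$. With probability tending to one, so do those of $S_Y$.

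The independence in (C1) is the usual meaning of immaterial variation, and it is automatic for normal data. The regression of $\Gamma^TY$ on $X$ may be nonlinear and heteroscedastic.

For a positive definite matrix $S$ with eigenvalues $\lambda_i$, define
$$\Psi_S(t)=E_g\sup_{x\in\mathbb R}\sum_i\frac{g_i^2}{n(\log\lambda_i-x)^2+t},\tag{3.1}$$
where $E_g$ averages over independent standard normal variables $g_i$. Let $t^*(S)$ be the unique root of $\Psi_S(t)=1$, and put
$$\hat t=t^*(S_Y).$$
Finally, let $h(t)=\sqrt t\,\{1+\log_+\sqrt{p/t}\}$. This function is nondecreasing and at most $\sqrt{\max(t,p)}$.

**Theorem 2.** *Assume (C1) and (C2). Let $t_n>0$, which may depend on the data, satisfy*
$$h\{\max(t_n,\hat t)\}=o_p(\sqrt n\,\sigma).\tag{3.2}$$
*Then for every $\delta\in(0,1)$,*
$$\Pr\{t_n\ge(1+\delta)\hat t,\ \hat u(t_n/n)\ne u\}\to0,\qquad \Pr\{t_n\le(1-\delta)\hat t,\ \hat u(t_n/n)\le u\}\to0 .$$

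We make three remarks. First, $\hat t\le p$, so (3.2) holds for every $t_n=o(n)$ when $\sigma$ is bounded away from zero. Second, $\hat t$ involves neither $u$ nor $\Gamma$, and it can be evaluated by simulating (3.1). Thus $\hat u\{(1+\delta)\hat t/n\}$ is a data-driven selector. It is consistent whenever $h(\hat t)=o_p(\sqrt n\sigma)$, and $1+\delta$ cannot be replaced by any constant below 1. Third, the normal variables in (3.1) give the exact threshold for non-normal data as well.

The sharpness concerns the penalty. We do not claim that the signal condition (3.2) is necessary, and we do not treat the separate 1D criterion of Zhang and Mai.

### 3.4 Role of the spectrum and of $C$

Let $\omega_1,\dots,\omega_{p-u}$ be the eigenvalues of $\Omega_0$, and let $\tau$ solve
$$\sup_{x\in\mathbb R}\sum_i\frac{2}{n(\log\omega_i-x)^2+4\tau}=1.\tag{3.3}$$

**Theorem 3.** *Assume (C1) and (C2). There is $c>0$ such that, with probability tending to one,*
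$$\max[\{2-o(1)\}\log p,\ cp^2/n]\le\hat t\le p.\tag{3.4}$$
*If $\Gamma_0^TY$ is normal, then also*
$$\{1-o_p(1)\}\max(\tau,2\log p)\le\hat t\le\{1+o_p(1)\}\big(\sqrt\tau+\sqrt{2\log p}\big)^2.\tag{3.5}$$

Hence $\hat t\sim\tau$ if $\tau\gg\log p$, and $\hat t\sim2\log p$ if $\tau\ll\log p$. In between, the bounds in (3.5) differ by a factor of at most 4, while $\hat t$ itself remains the exact threshold.

**Corollary 2.** *Assume (C1) and (C2), let $\sigma$ be bounded away from zero, and put $\hat u_{\rm FG}=\hat u(C\log(n)/n)$.*

*(a) Let $\Gamma_0^TY$ be normal. If $\limsup p/\log n<2C$, then $\Pr(\hat u_{\rm FG}=u)\to1$. If $\liminf p/\log n>2C$ and $\Omega_0$ is a multiple of $I$, then $\Pr(\hat u_{\rm FG}>u)\to1$.*

*(b) Let $\log p/\log n\to\gamma$. If $\gamma>\min(C,1)/2$, then $\Pr(\hat u_{\rm FG}>u)\to1$. If $\gamma<\min(C,1)/2$, $\Gamma_0^TY$ is normal, and the $\log\omega_i$ are equally spaced over a fixed interval, then $\Pr(\hat u_{\rm FG}=u)\to1$.*

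The corollary follows from Theorems 2 and 3 and the calculations in the next section.

## 4 Examples

### 4.1 Equal eigenvalues

Each term in (3.3) is at most $1/(2\tau)$. Hence $\tau\le(p-u)/2$, with equality when $\Omega_0$ is a multiple of $I$. For normal data, therefore, $\hat t\le\{1+o_p(1)\}p/2$, and equal eigenvalues attain this bound. This proves Corollary 2(a). One extra direction adds $q$ parameters to the model, yet the penalty it requires is about $p/(2n)$.

### 4.2 Spread eigenvalues

Let the $\log\omega_i$ be equally spaced over an interval of length $\ell>0$. Comparing (3.3) with an integral gives
$$1\le\frac1{2\tau}+\frac{\pi p}{\ell\sqrt{n\tau}},$$
so $\tau=O(1+p^2/n)$. For normal data, $\hat t\sim2\log p$ when $p=O(\sqrt n)$. Together with (3.4), this proves Corollary 2(b).

In this example the data-driven selector is consistent as soon as
$$\sigma\gg\Big(\frac pn+\sqrt{\frac{\log p}n}\Big)\log p .$$
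For $p=n^\gamma$ with $0<\gamma<1$, the right side is polynomially smaller than $\sqrt{p/n}$, which is the order of $\|\hat\theta-\theta\|$.

# Appendix

## A Some useful preparation

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$ in Lemma 3 and Appendix C. Elsewhere they may also depend on quantities held fixed as $n\to\infty$.

For a smooth function $\varphi$ of a standard normal vector, $\mathrm{var}(\varphi)\le E|\nabla\varphi|^2$. If $\varphi$ is real and $L$-Lipschitz, then $\mathrm{var}(\varphi)\le L^2$ and $\Pr(\varphi-E\varphi>y)\le e^{-y^2/(2L^2)}$ (Boucheron et al., 2013). We also use $E\max_{i\le p}g_i^2\sim2\log p$.

**Lemma 2.** *For weights $c_i\ge0$, not all zero, let $\Theta(x,\phi)=\sum_ic_i\phi/\{(x_i-x)^2+\phi^2\}$ and $\Theta(\phi)=\sup_x\Theta(x,\phi)$. Then $\Theta(\phi)$ is nonincreasing, $\phi\Theta(\phi)$ is nondecreasing, and $|\partial_x\log\Theta(x,\phi)|\le1/\phi$. The supremum is attained in the convex hull of the $x_i$, within distance $\phi$ of one of them.*

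*Proof.* For $\phi'>\phi$, $\Theta(\cdot,\phi')$ is the convolution of $\Theta(\cdot,\phi)$ with a Cauchy density. This proves the first claim, and the next two hold term by term. Every term decreases as $x$ moves away from the convex hull, and the $i$th kernel is strictly convex where $|x-x_i|\ge\phi$. This proves the last claim. ∎

In particular, $\sqrt t\,\Psi_S(t)$ is nonincreasing, while $t\Psi_S(t)$ and $a\Delta(a)$ are nondecreasing.

**Lemma 3.** *For $\nu,\mu\in\mathcal K$ and $a>0$, let $D_1$ and $D_2$ be any two of*
$$\nu\{(\log\nu-\log\mu)^2+a\},\qquad(\nu-\mu)^2/\nu+a\mu,\qquad\nu\{(\nu-\mu)^2/\mu^2+a\}.$$
*Then $|D_1^{-1}-D_2^{-1}|\lesssim\epsilon D_1^{-1}+\epsilon^{-1}$ for every $\epsilon>0$.*

*Proof.* Each expression has the form $c_1(\nu-\mu)^2+c_2a$. The coefficients are positive and Lipschitz on $\mathcal K^2$, and $(c_1,c_2)=(1/\mu,\mu)$ at $\nu=\mu$. So $|D_1/D_2-1|\lesssim|\nu-\mu|\le\epsilon+(\nu-\mu)^2/\epsilon$. Divide by $D_1$ and use $(\nu-\mu)^2\lesssim D_1$. ∎

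For $S>0$ with eigenvalues $\lambda_i$, define
$$\psi_S(x,\phi)=\frac1n\sum_i\frac{\phi}{(\log\lambda_i-x)^2+\phi^2},\qquad\psi_S(\phi)=\sup_x\psi_S(x,\phi).$$
Let $\phi_S$ be the root of $\psi_S(\phi)=\phi$, and put $\tau_S=n\phi_S^2$.

**Lemma 4.** *Let $S$ be $p\times p$ with eigenvalues in $\mathcal K$, where $p\to\infty$ and $p\le n$. Then $p^2/n\lesssim\tau_S\le t^*(S)\le p$, and*
$$\{2-o(1)\}\log p\le t^*(S)\le\{1+o(1)\}\big(\sqrt{\tau_S}+\sqrt{2\log p}\big)^2.$$

*Proof.* We have $E\max_ig_i^2\le t\Psi_S(t)\le p$. Exchanging the supremum and the expectation in (3.1) gives $\tau_S\le t^*(S)$. Thus $\phi_S\le1$, and $\phi_S=\psi_S(\phi_S)\ge\psi_S(1)\gtrsim p/n$.

It remains to prove the last upper bound. Fix $\delta>0$ and let $\sqrt t=\sqrt{\tau_S}+(1+\delta)\sqrt{2\log p}$. For fixed $x$, put $y_i=\sqrt n(\log\lambda_i-x)$. The exponential Markov inequality with parameter $(t-\tau_S)/2$ gives
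$$\log\Pr\Big(\sum_i\frac{g_i^2}{y_i^2+t}\ge1\Big)\le-\frac{t-\tau_S}2+\int_{\sqrt{\tau_S}}^{\sqrt t}\sum_i\frac{b}{y_i^2+b^2}\,db\le-\frac{(\sqrt t-\sqrt{\tau_S})^2}2,$$
because the integrand is at most $\sqrt{\tau_S}$ by Lemma 2. By the same lemma, the supremum in (3.1) is at most $e^\delta$ times a maximum over $O(p/\delta)$ fixed points. A union bound shows that it exceeds $e^\delta$ with probability $o(1)$.

The square root of this supremum is $t^{-1/2}$-Lipschitz in $g$, so its variance tends to zero. Hence $\Psi_S(t)\le e^\delta+o(1)$. Since $\sqrt t\,\Psi_S(t)$ is nonincreasing, $t^*(S)\le\{e^{2\delta}+o(1)\}t$. Let $\delta\to0$. ∎

## B Proof for Lemma 1

In this appendix and the next, we drop the hats on $M$, $T$ and $\theta$. For a subspace $\mathcal V$, with orthonormal bases $G$ of $\mathcal V$ and $G_0$ of $\mathcal V^\perp$, put
$$N_{\mathcal V}=G_0^TTG_0,\qquad R_{\mathcal V}=G_0^T\big(MG(G^TMG)^{-1/2},\ \theta\big).$$
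Thus $N_{\mathcal E}=N$ and $R_{\mathcal E}=R$.

Take $\mathcal V=\mathcal S$, and let $v=G_0w$ be a unit vector. Then $e_{\mathcal S}(v)=R_{\mathcal S}^Tw$. The Schur complements of the $\mathcal S$ blocks in $M$ and $T^{-1}$ are $N_{\mathcal S}-R_{\mathcal S}R_{\mathcal S}^T$ and $N_{\mathcal S}^{-1}$. Stability under the addition of $v$ therefore says that
$$\{v^TTv-|e_{\mathcal S}(v)|^2\}\,w^TN_{\mathcal S}^{-1}w\ge e^{-a}.$$
By the arithmetic-geometric mean inequality,
$$v^TTv-|e_{\mathcal S}(v)|^2+\mu^2w^TN_{\mathcal S}^{-1}w\ge2\mu e^{-a/2}\ge2\mu-a\mu .$$
Since $|f_{\mathcal S}(v)|^2=v^TTv-2\mu+\mu^2w^TN_{\mathcal S}^{-1}w$, this gives $\mathcal Q_{\mathcal S}(v)\le0$.

Now let $v=Gw$ be a unit vector. Block inversion gives $w^T(G^TT^{-1}G)^{-1}w=v^TTv-|f_{\mathcal S}(v)|^2$. By Cramer's rule, stability under the deletion of $v$ says that
$$w^T(G^TMG)^{-1}w\,\{v^TTv-|f_{\mathcal S}(v)|^2\}\ge e^a .$$
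Hence $\mu^2w^T(G^TMG)^{-1}w+v^TTv-|f_{\mathcal S}(v)|^2\ge2\mu+a\mu$. Since $|e_{\mathcal S}(v)|^2=v^TTv-2\mu+\mu^2w^T(G^TMG)^{-1}w$, this gives $\mathcal Q_{\mathcal S}(v)\ge0$. ∎

## C Proof for Theorem 1

We take $\epsilon_0$ small enough to absorb the error terms below. Note that $s\le r\le\epsilon^2\hat\sigma\le\epsilon^2$. Write $P=P_{\mathcal S}$ and $Q=Q_{\mathcal S}$. For $\mu\in\mathcal K$, define the norm
$$\|v\|_\mu=|(T-\mu)v|+|\theta^Tv|+s|v|.$$
Because $T-M=\theta\theta^T$ and $\|\theta\|^2\le\kappa$, every subspace $\mathcal V$ satisfies
$$\|v\|_\mu\asymp|e_{\mathcal V}(v)|+|f_{\mathcal V}(v)|+s|v|.\tag{C.1}$$

**Step 1: spectral windows.** For $\mathcal V\in\{\mathcal S,\mathcal E\}$ and all $\mu\in\mathcal K$,
$$|R_{\mathcal V}^Tw|\lesssim|(N_{\mathcal V}-\mu)w|+s|w|.\tag{C.2}$$
This follows from Lemma 1 for $\mathcal S$, and from $\Delta(s^2)\le1$ for $\mathcal E$. Let $\mu_j=\kappa^{-1}+js\in\mathcal K$, and let $E_j$ be the spectral projection of $N_{\mathcal V}$ for $[\mu_j,\mu_j+s)$. By (C.2), $\|E_jR_{\mathcal V}\|\lesssim s$.

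For $w\ne0$, put $b=s+|(N_{\mathcal V}-\mu)w|/|w|$. The Cauchy–Schwarz inequality with weights $(\mu_j-\mu)^2+b^2$ gives $\sum_j|E_jw|\lesssim(sb)^{-1/2}b|w|$. Thus $|R_{\mathcal V}^Tw|^2\lesssim sb|w|^2$, and so
$$|e_{\mathcal V}(v)|^2\lesssim s|v|\,\|v\|_\mu\qquad(v\perp\mathcal V).\tag{C.3}$$
In particular $\|R_{\mathcal V}\|^2\lesssim s$. Therefore
$$\|R_{\mathcal V}\|+\|Q_{\mathcal V}MP_{\mathcal V}\|+\|Q_{\mathcal V}TP_{\mathcal V}\|\lesssim\epsilon.\tag{C.4}$$

Let $\Lambda=\{(N-\mu)^2+s^2\}^{1/2}$. We claim that
$$\|\Lambda^{-1}R\|\lesssim1,\qquad\|R^T\Lambda^{-1}R\|\lesssim r.\tag{C.5}$$
The first bound is (C.2). For the second, put $m=1+\|R\|^2/s^2$. A window at distance about $js$ from $\mu$ contributes $O\{s/(j+1)\}$. The windows within distance $ms$ therefore contribute $O\{s(1+\log m)\}=O(r)$. The rest of the spectrum contributes at most $\|R\|^2/(ms)\le s$.

**Step 2: a corrected envelope basis.** Let $L_0$ denote $L_\mu$ at $\mu=0$. Then $\Gamma_0^TT\Gamma=RL_0$, and
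$$e_{\mathcal E}(\Gamma\alpha+\Gamma_0w)=L_\mu\alpha+R^Tw,\qquad N^{1/2}f_{\mathcal E}(\Gamma\alpha+\Gamma_0w)=RL_0\alpha+(N-\mu)w.$$
Define $H=-(N-\mu)\Lambda^{-2}RL_0$ and $y_\alpha=(\Gamma+\Gamma_0H)\alpha$. By (C.5),
$$\|H\|\lesssim1,\qquad\|R^TH\|\lesssim r,\qquad\|RL_0+(N-\mu)H\|=\|s^2\Lambda^{-2}RL_0\|\lesssim s.$$
Since $|L_\mu\alpha|\gtrsim\hat\sigma|\alpha|$, it follows that
$$|e_{\mathcal E}(y_\alpha)-L_\mu\alpha|+|f_{\mathcal E}(y_\alpha)|+s|y_\alpha|\lesssim r|\alpha|\lesssim\epsilon^2|L_\mu\alpha|.\tag{C.6}$$

Every $v$ can be written uniquely as $y_\alpha+\Gamma_0w$, with $\alpha=\Gamma^Tv$. By (C.6), $|\Lambda w|\lesssim|f_{\mathcal E}(v)|+s|v|+\epsilon^2|L_\mu\alpha|$. By (C.5) and (C.6), $|L_\mu\alpha|\lesssim|e_{\mathcal E}(v)|+|\Lambda w|$. These bounds and the triangle inequality give
$$\|v\|_\mu\asymp|L_\mu\alpha|+|\Lambda w|.\tag{C.7}$$
With $D_\mu=(N-\mu)^2N^{-1}+a\mu$, we obtain
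$$\begin{aligned}e_{\mathcal E}(v)&=L_\mu\alpha+R^Tw+O(\epsilon^2\|v\|_\mu),\\ \mathcal Q_{\mathcal E}(v)&=|L_\mu\alpha+R^Tw|^2-w^TD_\mu w+O(\epsilon^2\|v\|_\mu^2).\end{aligned}\tag{C.8}$$
Moreover, $\Delta(a)\le s^2/a$. Lemma 3 and (C.4) therefore give
$$\|R^TD_\mu^{-1}R-B_a(\mu)\|\lesssim\epsilon\Delta(a)+\|R\|^2/\epsilon\lesssim\epsilon s^2/a.\tag{C.9}$$

**Step 3: proof of (i).** Let $v\perp\mathcal S$ be a unit vector in the $j$th spectral window of $N_{\mathcal S}$. By (C.1) and (C.2), $\|v\|_{\mu_j}\lesssim s$. Then (C.7) gives $|L_{\mu_j}\Gamma^Tv|\lesssim s$. If $d_j$ is the distance from $\mu_j$ to the spectrum of $A$, it follows that $|\Gamma^Tv|\lesssim s/\max(\hat\sigma,d_j)$. The windows are orthogonal and $A$ has $u$ eigenvalues, so
$$\|Q\Gamma\|^2\lesssim\sum_j\frac{s^2}{\max(\hat\sigma,d_j)^2}\lesssim\frac{us}{\hat\sigma}\le\epsilon^2 .$$
Thus $P$ is injective on $\mathcal E$, which proves (i).

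**Step 4: comparison of the two forms.** Let $\mathcal W=\mathcal S\cap\mathcal E^\perp$. Then $\mathcal S$ is the orthogonal sum of $P\mathcal E$ and $\mathcal W$. By (i), $P=P_{\mathcal E}+P_{\mathcal W}+O(\epsilon)$. For $\mathcal V\in\{\mathcal S,\mathcal E\}$, block inversion and (C.4) give
$$\mathcal Q_{\mathcal V}(v)=|M^{-1/2}P_{\mathcal V}(M-\mu)v|^2+|\theta^Tv|^2-|T^{-1/2}Q_{\mathcal V}(T-\mu)v|^2-a\mu|v|^2+O(\epsilon\|v\|_\mu^2).$$
Subtract the two expressions and use $\|P_{\mathcal W}\theta\|\le\|R\|\lesssim\epsilon$. This yields
$$|\mathcal Q_{\mathcal S}(v)-\mathcal Q_{\mathcal E}(v)|\lesssim\|v\|_\mu\{\epsilon\|v\|_\mu+|P_{\mathcal W}(T-\mu)v|\}.\tag{C.10}$$

**Step 5: proof of (iii).** Suppose $\dim\mathcal S=u$, so that $\mathcal W=\{0\}$. Fix $\mu\in\mathcal K$ and $w$. Since $Py_\alpha=\Gamma\alpha+O(\epsilon|\alpha|)$, the map $\alpha\mapsto Py_\alpha$ is onto $\mathcal S$. We can therefore choose $\alpha$ such that $v=y_\alpha+\Gamma_0w$ is orthogonal to $\mathcal S$.

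Put $\xi=L_\mu\alpha+R^Tw$. By (C.5) and (C.7), $\|v\|_\mu^2\lesssim|\xi|^2+(s^2/a)w^TD_\mu w$. Lemma 1 gives $\mathcal Q_{\mathcal S}(v)\le0$. Hence (C.8) and (C.10) imply
$$|\Pi_\mu R^Tw|^2\le|\xi|^2\le\{1+O(\epsilon s^2/a)\}\,w^TD_\mu w .$$
This holds for all $w$ and $\mu$. By (C.9), $\Delta_\perp(a)\le1+O(\epsilon s^2/a)$, which together with (i) proves (iii).

**Step 6: proof of (ii).** Suppose $\dim\mathcal S>u$. Let $v_0\in\mathcal W$ be a unit eigenvector of $P_{\mathcal W}TP_{\mathcal W}$, and let $\mu\in\mathcal K$ be its eigenvalue. Then $P_{\mathcal W}(T-\mu)v_0=0$. Lemma 1 and (C.10) give
$$|f_{\mathcal E}(v_0)|^2\le|e_{\mathcal E}(v_0)|^2+O(\epsilon\|v_0\|_\mu^2),$$
while (C.3) gives $|e_{\mathcal E}(v_0)|^2\lesssim s\|v_0\|_\mu$. By (C.1), $\|v_0\|_\mu\lesssim s$.

Choose $\alpha$ with $L_\mu\alpha=-(I-\Pi_\mu)e_{\mathcal E}(v_0)$. Put $y=y_\alpha$ and $x=Qy$. By (C.6), $\|y\|_\mu\lesssim s$ and $|x|\le|y|\lesssim\epsilon^2$. As $y-x\in\mathcal S$, Lemma 1 gives $|f_{\mathcal S}(y-x)|\le|e_{\mathcal S}(y-x)|$. Hence $\|x\|_\mu\lesssim s+|e_{\mathcal S}(x)|$. On the other hand, (C.3) gives $|e_{\mathcal S}(x)|^2\lesssim\epsilon^2s\|x\|_\mu$. Therefore
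$$\|x\|_\mu\lesssim s,\qquad|e_{\mathcal S}(x)|\lesssim\epsilon s.$$
It follows that $|\theta^Tx|$, $|P(M-\mu)x|$ and $|P(T-\mu)x|$ are $O(\epsilon s)$. By (i), so is $|e_{\mathcal E}(x)|$.

Consider $v=v_0+y-x\in\mathcal S$. Since $|P_{\mathcal W}(T-\mu)y|\lesssim|f_{\mathcal E}(y)|$, the preceding bounds and (C.6) give
$$|v|=1+O(\epsilon^2),\qquad\|v\|_\mu\lesssim s,\qquad|P_{\mathcal W}(T-\mu)v|+|(I-\Pi_\mu)e_{\mathcal E}(v)|\lesssim\epsilon s.$$
Write $v=y_\beta+\Gamma_0w$. By (C.6) and (C.7), $|y_\beta|\lesssim\epsilon^2$. So $|w|\ge1/2$ and $w^TD_\mu w\gtrsim a$. Lemma 1, (C.8) and (C.10) now give
$$0\le\mathcal Q_{\mathcal S}(v)\le|\Pi_\mu R^Tw|^2-w^TD_\mu w+O(\epsilon s^2).$$
Divide by $w^TD_\mu w$ and apply (C.9). We get $\Delta_\perp(a)\ge1-O(\epsilon s^2/a)$, which proves (ii). ∎

## D Proof for Theorem 2

**Step 1: representation of the noise.** Put $y_j=\Gamma_0^TY_j$, so that $N$ is the sample covariance of the $y_j$. Write $N=W\,\mathrm{diag}(\nu_i)W^T$ with $W$ orthogonal, and define
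$$F_j=\begin{pmatrix}\Omega^{-1/2}(\Gamma^TY_j-\eta X_j)\\X_j\end{pmatrix},\qquad o_j=n^{-1/2}W^TN^{-1/2}(y_j-\bar y),\qquad Z=\sum_jo_jF_j^T .$$
The $F_j$ are independent of the $y_j$. They have mean zero, identity covariance and bounded fourth moments. Also $\sum_jo_jo_j^T=I$.

The matrix $R$ is the sample covariance between the $y_j$ and the vectors with blocks $A^{-1/2}\Gamma^T(Y_j-S_{YX}S_X^{-1}X_j)$ and $S_X^{-1/2}X_j$. These vectors equal $\hat VF_j$ for a matrix $\hat V=I+O_p(n^{-1/2})$. Hence
$$W^TN^{-1/2}R=n^{-1/2}Z\hat V^T.\tag{D.1}$$
The conditional mean of $\|Z\|_F^2$ is $(p-u)(u+q)$, so $\|R\|^2=O_p(p/n)$. Moreover, $A-\Omega$ and $\hat\eta-\eta$ are $O_p(n^{-1/2})$. For a large fixed $\kappa$, the eigenvalues of $\hat M$, $\hat T$ and $N$ therefore lie in $\mathcal K$ with probability tending to one.

By (3.2) and Lemma 4, $\sqrt n\sigma\to\infty$. So $\hat\sigma/\sigma\to1$ and $\sup_{\mathcal K}\|\Pi_\mu-\Pi_\mu^0\|\to0$ in probability, where $\Pi^0_\mu$ is defined from $(\Omega,\eta)$.

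Let $t_0=t^*(N)$. In Steps 2–5, $t$ is a fixed multiple of $t_0$, with multiplier in $[1/2,2]$, and $a=\phi^2=t/n$. By Lemmas 2 and 4,
$$t\to\infty,\qquad\Psi_N(t)\le2,\qquad\psi_N(\phi)\le2\phi,\qquad\phi\gtrsim p/n.\tag{D.2}$$
For nonempty $\mathcal B\subseteq\mathcal K$, define a norm by
$$|g|_{\mathcal B}^2=\sup_{\mu\in\mathcal B}\sum_i\frac{g_i^2}{n(\log\nu_i-\log\mu)^2+t}.$$
It is $t^{-1/2}$-Lipschitz, so its variance at a standard normal $g$ is at most $1/t$.

**Step 2: no observation has much influence.** Put $\gamma_j=|o_j|_{\mathcal K}$. We show that
$$\sum_j\gamma_j^3=O_p(p^{3/d}n^{-1/2}).\tag{D.3}$$
Let $\bar y_{(j)}$ be the mean of the other $n-1$ observations, and put $\xi_j=y_j-\bar y_{(j)}$. Then
$$y_j-\bar y=\frac{n-1}n\xi_j,\qquad N=N_j+\frac{n-1}{n^2}\xi_j\xi_j^T,$$
where $N_j$ does not depend on $y_j$. Let $\chi_j$ be the largest absolute coordinate of $\xi_j$ in an orthonormal eigenbasis of $N_j$, chosen independently of $y_j$. The Marcinkiewicz–Zygmund and Minkowski inequalities give $E|\bar y_{(j)}|^d\lesssim(p/n)^{d/2}$. So (C2) gives
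$$E\chi_j^d\lesssim p,\qquad E(|\xi_j|^2/p)^{d/2}\lesssim1.\tag{D.4}$$

Put $\phi_j=\phi+|\xi_j|^2/n$ and $z=\mu+i\phi_j$, with $\mu\in\mathcal K$. Since $\|N-N_j\|\le\phi_j$, two applications of the resolvent identity give
$$|(N-z)^{-1}\xi_j|\le2\chi_j\|(N_j-z)^{-1}\|_F\le4\chi_j\|(N-z)^{-1}\|_F .$$
By Lemma 2 and (D.2), $\|(N-z)^{-1}\|_F^2\lesssim n\psi_N(\phi_j)/\phi_j\lesssim n\phi/\phi_j$. Thus
$$\gamma_j^2\lesssim\frac1{n^2}\sup_{\mu\in\mathcal K}|(N-\mu-i\phi)^{-1}\xi_j|^2\lesssim\frac1{n^2}\Big(\frac{\phi_j}\phi\Big)^2\chi_j^2\,\frac{n\phi}{\phi_j}\lesssim\frac{\chi_j^2}n\Big(1+\frac{|\xi_j|^2}p\Big).$$
Hölder's inequality and (D.4), with $d>6$, prove (D.3).

**Step 3: replacement by normal variables.** For a deterministic unit vector $c$ and a deterministic set $\mathcal B$, we show that
$$|Zc|_{\mathcal B}=E_g|g|_{\mathcal B}+o_p(1).\tag{D.5}$$
Condition on the $y_j$. Replace $\mathcal B$ by a subset of $O(n)$ points that is a $1/n$-net on the logarithmic scale. By Lemma 2, this changes the norm by a factor $1+o(1)$. With $\beta=\log^2n$, define
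$$\Phi(g)=\beta^{-1}\log\sum_{\mu\in\mathcal B}\exp\big\{\beta(1+|g|_{\{\mu\}}^2)^{1/2}\big\}.$$
Then $\Phi(g)=(1+|g|_{\mathcal B}^2)^{1/2}+o(1)$ uniformly in $g$. The first three derivatives of $v\mapsto(1+|v|^2)^{1/2}$ are bounded independently of the dimension. So the $k$th derivative of $\Phi$ in direction $o_j$ is $O(\beta^{k-1}\gamma_j^k)$ for $k\le3$.

Let $\Phi_0=\{1+(E_g|g|_{\mathcal B})^2\}^{1/2}$ and $\varphi(x)=x^2/(1+x^2)$. In $Zc=\sum_jo_j(c^TF_j)$, replace the $c^TF_j$ one at a time by independent standard normal variables. The first two moments agree, so by Taylor's formula the conditional mean of $\varphi\{\Phi(Zc)-\Phi_0\}$ changes by $O(\beta^2\sum_j\gamma_j^3)$. This is $o_p(1)$ by (D.3). After the replacement $Zc$ is standard normal, and the mean is $o(1)$ by the variance bound. This proves (D.5).

**Step 4: evaluation of $\Delta$ and $\Delta_\perp$.** Fix $\zeta\in(0,1)$ and a finite $\zeta$-net $\{c_l\}$ of the unit sphere in $\mathbb R^{u+q}$. By (D.1) and (D.5),
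$$\Delta(a)^{1/2}\le\frac{1+o_p(1)}{1-\zeta}\max_l|Zc_l|_{\mathcal K}=\frac{E_g|g|_{\mathcal K}}{1-\zeta}+o_p(1).$$
Let $\mathcal B_l$ be the set of $\mu\in\mathcal K$ for which $c_l$ is within $\zeta$ of a unit vector in the range of $\Pi^0_\mu$. Discard the empty sets. The remaining ones cover $\mathcal K$, since $\Pi_\mu^0$ has rank $q\ge1$. So $|g|_{\mathcal K}=\max_l|g|_{\mathcal B_l}$, and the variance bound gives $\max_lE_g|g|_{\mathcal B_l}=E_g|g|_{\mathcal K}+o(1)$. On the other hand,
$$\Delta_\perp(a)^{1/2}\ge\max_l|Zc_l|_{\mathcal B_l}-\{\zeta+o_p(1)\}\Delta(a)^{1/2}.$$
Apply (D.5) and let $\zeta\to0$. Since $\Delta_\perp\le\Delta$ and $\Psi_N(t)=(E_g|g|_{\mathcal K})^2+O(1/t)$, we obtain
$$\Delta(a)=\Psi_N(t)+o_p(1),\qquad\Delta_\perp(a)=\Psi_N(t)+o_p(1).\tag{D.6}$$

**Step 5: replacing $N$ by $S_Y$.** Put $z=\mu(1+i\phi)$. For $S\in\{N,S_Y\}$, let
$$\tilde\Psi_S=n^{-1}E_g\sup_{\mu\in\mathcal K}\mu^2|(S-z)^{-1}g|^2 .$$
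Lemma 3 with $\epsilon=\sqrt{p/n}$ gives $|\Psi_S(t)-\tilde\Psi_S|\lesssim\sqrt{p/n}\,(1+\min\{\Psi_S(t),\tilde\Psi_S\})$.

For standard normal $g\in\mathbb R^p$, put $\alpha(\mu)=\Gamma^T(S_Y-z)^{-1}g$. Then
$$\Gamma_0^T(S_Y-z)^{-1}g=(N-z)^{-1}\{\Gamma_0^Tg-RL_0\alpha(\mu)\}.$$
By (D.6), $\|(N-z)^{-1}R\|\lesssim1$ for all $\mu\in\mathcal K$, with probability tending to one. On that event,
$$|\tilde\Psi_{S_Y}^{1/2}-\tilde\Psi_N^{1/2}|^2\lesssim n^{-1}E_g\sup_{\mathcal K}|\alpha|^2.$$
The spectral theorem gives $\int_{\mathcal K}E_g|\alpha|^2d\mu\lesssim u/\phi$ and $\int_{\mathcal K}E_g|\alpha'|^2d\mu\lesssim u/\phi^3$. Also $\sup|\alpha|^2\lesssim\int(|\alpha|^2+|\alpha||\alpha'|)\,d\mu$. So the right side above is $O(u/t)=o(1)$, and $\Psi_{S_Y}(t)=\Psi_N(t)+o_p(1)$.

For $0<\delta\le1/2$, Lemma 2 gives
$$\Psi_N\{(1+\delta)t_0\}\le(1+\delta)^{-1/2},\qquad\Psi_N\{(1-\delta)t_0\}\ge(1-\delta)^{-1/2}.\tag{D.7}$$
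Consequently $\hat t/t_0\to1$ in probability.

**Step 6: conclusion.** It now suffices to prove the theorem with $t_0$ in place of $\hat t$ and with $\delta\le1/2$.

On the event $t_n\ge(1+\delta)t_0$, take $s^2=a=t_n/n$. By monotonicity, (D.6) and (D.7), $\Delta(a)\le(1+\delta)^{-1/2}+o_p(1)$. Also $r=O_p\{h(t_n)/\sqrt n\}$, so $\epsilon=o_p(1)$ by (3.2). Theorem 1(ii) proves the first assertion.

For the second, take $a=(1-\delta)t_0/n$ and $s^2=2t_0/n$. Then $\Delta(s^2)\le1$ with probability tending to one, $s^2/a\le4$ and $\epsilon=o_p(1)$. Since $\Delta_\perp(a)\ge(1-\delta)^{-1/2}+o_p(1)$, Theorem 1(iii) gives $\Pr\{\hat u(a)>u\}\to1$, simultaneously for all minimizers. Finally, $a'<a$ implies $\hat u(a')\ge\hat u(a)$, as one sees by adding the two optimality inequalities in (2.2). ∎

## E Proof for Theorem 3

Lemma 4 applied to $S_Y$ gives (3.4). The proof that $\hat t/t^*(N)\to1$ used only the upper bound on $\Delta$ in (D.6), which does not require (3.2). Put $\phi_0=\sqrt{\tau/n}$, so that $\psi_{\Omega_0}(2\phi_0)=\phi_0$. By Lemma 4, (3.5) follows if, for each fixed $\delta\in(0,1/2)$, with probability tending to one,
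$$\phi_N\le\phi_+:=\max\big\{(1+\delta)\phi_0,\ \sqrt{\delta\log(p)/n}\big\},\tag{E.1}$$
$$\phi_N\ge\phi_-:=(1-\delta)\phi_0\quad\text{whenever }\tau\ge\log p.\tag{E.2}$$

The quantity $\tau_S$ is unchanged by rescaling $S$. By Lemma 2, replacing $n$ by $n-1$ changes $\tau_S$ and $\tau$ by factors $1+O(1/n)$. We may therefore take $N=n^{-1}\sum_{j\le n}y_jy_j^T$, with independent centered normal $y_j$ of covariance $\Omega_0$.

**Step 1: a local Marchenko–Pastur equation.** Let $m_S(z)=n^{-1}\mathrm{tr}\{S(S-z)^{-1}\}$ and $z=e^{x+i\phi}$. For $0<\phi\le1$,
$$\mathrm{Im}\,m_S(z)=\frac1n\sum_i\frac{\sin\phi}{2\cosh(\log\lambda_i-x)-2\cos\phi}=\psi_S(x,\phi)+O(\phi p/n).\tag{E.3}$$
Indeed, $2\cosh y-2\cos\phi=(y^2+\phi^2)\{1+O(y^2+\phi^2)\}$ for $|y|\le1$, and both kernels are $O(\phi)$ for $|y|>1$.

We work in the region
$$|x|\le1+\log\kappa,\qquad\tfrac12\max\{\phi_0,\sqrt{\delta\log(p)/n}\}\le\phi\le K_1\sqrt{p/n},$$
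where $K_1$ is a large constant. In this region $\phi\to0$ and $n\phi^2\to\infty$. Write $m=m_N(z)$, $\bar m=Em$, $\iota=\mathrm{Im}(\bar m)/\phi$ and $\mathcal G=(N-z)^{-1}$. Differentiating with respect to the standard normal vectors $\Omega_0^{-1/2}y_j$ gives
$$|\nabla m|^2\lesssim\frac1{n^3}\sum_i\frac{\nu_i}{|\nu_i-z|^4}\lesssim\frac{\mathrm{Im}\,m}{n^2\phi^3}.\tag{E.4}$$
Hence $\mathrm{var}(m)\lesssim\iota/(n\phi)^2$, and $(\mathrm{Im}\,m/\phi)^{1/2}$ is Lipschitz with constant $O\{1/(n\phi^2)\}$.

Consider points of the region where $\iota\le2$. The Cauchy–Schwarz inequality gives $|\bar m|^2\lesssim\iota p/n\to0$. So $w=z/(1-\bar m)$ satisfies
$$\log|w|=x+o(1),\qquad\arg w=\{1+\iota+o(1)\}\phi,\qquad\arg w\ge\phi.\tag{E.5}$$
Gaussian integration by parts gives
$$E(N\mathcal G)=\Omega_0E\{(1-m)\mathcal G-n^{-1}\mathcal GN\mathcal G\}.$$
Substitute $N\mathcal G=I+z\mathcal G$ on the left, solve for $E\mathcal G$ and take traces. The result is
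$$\bar m-m_{\Omega_0}(w)=\frac wn\,\mathrm{tr}\Big[(\Omega_0-w)^{-1}\Omega_0\,E\{(m-\bar m)\mathcal G+n^{-1}\mathcal GN\mathcal G\}\Big].$$
We have $E\|\mathcal G\|_F^2\lesssim n\iota+p\lesssim n$ and $\|\mathcal GN\mathcal G\|_F\lesssim\|\mathcal G\|_F/\phi$. Since $\arg w\ge\phi_0/2$, Lemma 2 gives $\|(\Omega_0-w)^{-1}\|_F^2\lesssim n$. With the variance bound, the right side is therefore $O\{1/(n\phi)\}=o(\phi)$. By (E.3), uniformly over the points with $\iota\le2$,
$$\iota\phi=\psi_{\Omega_0}(\log|w|,\arg w)+o(\phi).\tag{E.6}$$

**Step 2: proof of (E.1).** We first show that $\iota(x,\phi_+)\le1-\delta/2$ for all $x$ in the region and all large $n$. Suppose not. Since $\iota\lesssim p/(n\phi^2)$ and $K_1$ is large, continuity gives a point with $\phi\ge\phi_+$ and $\iota=1-\delta/2$. At that point $\arg w\ge2\phi_0$, by (E.5) and $(2-\delta/2)(1+\delta)>2$. Then (E.6) and Lemma 2 give $\{1-\delta/2-o(1)\}\phi\le\phi_0$. This contradicts $(1-\delta/2)(1+\delta)>1$.

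At each fixed $x$, Gaussian concentration now gives
$$\Pr(\mathrm{Im}\,m/\phi_+>1-\delta/4)\le\exp(-c_\delta\log^2p).$$
With probability tending to one, $\|\Omega_0^{-1/2}N\Omega_0^{-1/2}-I\|\lesssim\sqrt{p/n}$ (Davidson and Szarek, 2001). On this event, Lemma 2 places a maximizer of $\psi_N(\cdot,\phi_+)$ within $O(\sqrt{p/n})$ of some $\log\omega_i$. Cover these neighborhoods by $O(p^{3/2})$ deterministic points with spacing $\delta\phi_+/8$. A union bound, (E.3) and Lemma 2 give
$$\psi_N(\phi_+)\le e^{\delta/8}\{1-\delta/4+o(1)\}\phi_+<\phi_+$$
with probability tending to one. This proves (E.1).

**Step 3: proof of (E.2).** Let $\tau\ge\log p$. We show that for all large $n$ some $x$ in the region has $\iota(x,\phi_-)>1+\delta/2$. Suppose not. Put $\vartheta=(2+\delta)\phi_-<2\phi_0$, and let $x^*$ maximize $\psi_{\Omega_0}(\cdot,\vartheta)$. By Lemma 2, $|x^*|\le\log\kappa$ and $\psi_{\Omega_0}(x^*,\vartheta)\ge\phi_0$.

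By (E.5) and the intermediate value theorem, there is an $x$ with $\log|w|=x^*$. At that point $\arg w\le\vartheta$. Since $\psi_{\Omega_0}(x^*,\phi)/\phi$ decreases in $\phi$, (E.6) gives $\iota\phi_-+o(\phi_-)\ge\phi_0\arg(w)/\vartheta$. Hence
$$\frac{2+\delta}{4+\delta}\ge\frac\iota{1+\iota}\ge\frac1{(2+\delta)(1-\delta)}-o(1).$$
This is impossible, because $(2+\delta)^2(1-\delta)<4$.

At the deterministic $x$ just shown to exist, $\mathrm{Im}\,m/\phi_-$ has mean $\iota>1+\delta/2$ and variance $O\{\iota/(n\phi_-^2)^2\}$. Chebyshev's inequality and (E.3) give $\psi_N(\phi_-)>\phi_-$ with probability tending to one. This proves (E.2). ∎
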